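# Asymptotic Security of Control Systems under Tapped Measurement: When Is the Belief Undisclosed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covert reaction protects a control system by keeping the defender's belief from the attacker. This study asks which leaks of the defender's measurements destroy that protection. We consider a finite memoryless signaling game in which reactions stay covert, but the attacker may randomize and observes the measurements through an arbitrary noisy tap. The answer depends on whether the defender has a *hidden score*: a statistic that responds to every attack and whose conditional mean given the tap vanishes in normal operation. If so, an attacker who keeps the belief below a fixed threshold attacks finitely often. If not, such an attacker can continue forever, however weak the tap is. We then consider the $n$-step game in which reactions make attacks unprofitable and have severity $\gamma$, with $\log\gamma=o(\sqrt n)$. One quadratic program determines the damage in every Nash equilibrium, up to constants independent of the tap. For a fixed tap with a hidden score, the damage has order $\sqrt{n/\log(\gamma^2n)}$, and we obtain the exact constant. Without a hidden score it has order $\sqrt n$, regardless of the severity.

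## I. Introduction

The operator of a cyber-physical system can rarely be certain that an attack is under way. She accumulates evidence and reacts when her suspicion is strong enough. An attacker who can follow this suspicion can stop just short of provoking a reaction.

Sasahara, Sarıtaş, and Sandberg [1] proposed to prevent this by concealing both the reactions and the measurements. In their repeated signaling game, an attacker who uses pure strategies and avoids a firm belief eventually behaves benignly. They call this property *asymptotic security*. Their attacker learns nothing about the measurement noise. In practice, an intruder may intercept some packets or operate a poor sensor of her own.

This study asks *what exactly must be kept from the attacker for the belief to count as undisclosed*. One might expect the answer to depend on how much she observes. It depends instead on a linear condition, the existence of a hidden score. An attacker who reads 1% of the measurements can attack forever without provoking a reaction, if the defender does not know which ones she read. An attacker who reads 99% cannot, if the defender does know.

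We prove three results for finite memoryless systems with covert reactions. Theorem 1 shows that a hidden score is necessary and sufficient for asymptotic security against attackers who keep the belief below a threshold. Theorem 2 removes this restriction on the attacker and gives the order of the damage in every Nash equilibrium under deterrent reactions, uniformly over taps. Theorem 3 treats the leading constant.

Existing work covers the extreme information structures or uses other notions of stealth. Asymptotic security is extended to stochastic dynamics in [2], where the conclusion is qualitative. A relative-entropy budget yields a square-root law in covert communication [3] and in covert control [4]. In [4], that order is attained without tracking the detector's evidence.

The closest rate results concern repeated games. The efficiency loss under public monitoring is studied in [5]. Sugaya and Wolitzky [6] compare public signals with signals seen only by a committed principal or mediator. They find the same power rate, which leaves room for a logarithmic gain from secrecy. At fixed severity, our rates for no tap and a perfect tap are counterparts of theirs. Our defender has no commitment, and we treat every tap between the two extremes. Related continuous-time signaling models appear in [7], [8].

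Several ingredients have precedents. Statistics that an opponent cannot predict, and operators of iterated conditional expectation, are used to construct equilibria under private monitoring [9]–[11]. Here such a statistic is also shown to be necessary. The Gaussian constant in Theorem 3 comes from the maximal variation of bounded martingales [12]. The tail calculation behind the logarithmic factor resembles that for the Gaussian mechanism in differential privacy [13].

Section II formulates the game, and Section III states the results. Section IV evaluates them for the example of [1], and Section V concludes. The main proofs are in the Appendix.

### Notation

We write $x_{1:k}=(x_1,\dots,x_k)$ and $p[f]=\sum_y p(y)f(y)$. The maximum norm is $\|\cdot\|_\infty$, and logarithms are natural. The symbol $G$ denotes a standard normal variable, and $\varphi$ denotes its density.

## II. Control System with Tapped Measurement

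### A. Motivating Example

A detector receives one residual per step. An intruder intercepts each residual independently with probability $\rho\in(0,1)$. Under *logged sampling*, every interception leaves a trace, so the defender knows which residuals were exposed. Such exposures occur whether or not an intruder is present. Under *secret sampling*, there is no trace.

The intruder has the same information in both cases, and the traces by themselves carry no evidence of an attack. Nevertheless, we will see that logged sampling is asymptotically secure for every $\rho$, and secret sampling for none.

### B. System Description

A *sender* is either benign or malicious. At step $k=1,2,\dots$ she chooses an action $A_k\in\mathcal A$. As in [1], the benign sender always plays $a_{\rm b}$. The remaining actions form a nonempty set $\mathcal A_+$ of *attacks*. Let $N_k$ be the number of attacks up to step $k$.

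A memoryless channel $\lambda(y,w|a)$ produces a measurement $Y_k\in\mathcal Y$ for the *receiver* and a signal $W_k\in\mathcal W$ for the sender. The receiver then chooses a reaction $R_k\in\mathcal R$, which does not affect the channel. All these sets are finite. Unlike [1], we take the system to be time-invariant and suppress its known input. One may regard $Y_k$ as the residual.

Let $p_a$ be the law of $Y_k$ under action $a$, and put $p_{\rm b}=p_{a_{\rm b}}$. For given laws $(p_a)$, a *tap* is any choice of $\mathcal W$ and $\lambda$ with these marginals. The information structure of [1] corresponds to a constant $W_k$.

**Assumption 1 (Detectable Attacks).** The law $p_{\rm b}$ has full support and is not a convex combination of the laws $p_a$, $a\in\mathcal A_+$.

### C. Game Description

**Assumption 2 (Covert Reaction).** The sender chooses $A_k$ knowing her type and $(A_{1:k-1},W_{1:k-1})$. The receiver chooses $R_k$ knowing $(Y_{1:k},R_{1:k-1})$. Both may randomize privately, and both know the model.

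Let $P_{\rm b}$ and $P_{\rm m}$ be the laws of play under the two types, with expectations $\mathbb E_{\rm b}$ and $\mathbb E_{\rm m}$. The belief $\pi_k$ in the malicious type starts at $\pi_0\in(0,1)$ and satisfies
$$
\frac{\pi_k}{1-\pi_k}=\frac{\pi_0}{1-\pi_0}L_k,\qquad L_k(y_{1:k})=\frac{P_{\rm m}(y_{1:k})}{P_{\rm b}(y_{1:k})}.
$$
Fix a threshold $\bar\pi\in(\pi_0,1)$. Then $\pi_k\le\bar\pi$ is equivalent to $L_k\le\Lambda$, where
$$
\Lambda=\frac{\bar\pi(1-\pi_0)}{\pi_0(1-\bar\pi)}>1 .
$$

**Assumption 3 (Players' Preferences).** There is a passive reaction $r_0$ with the following properties.

1. The receiver's utility depends on the type and the reaction. The reaction $r_0$ is uniquely optimal at beliefs below $\bar\pi$ and is not optimal at beliefs above $\bar\pi$.
2. Under $r_0$, the malicious sender receives $g(a)$, where $g(a_{\rm b})=0$ and $\underline g:=\min_{a\in\mathcal A_+}g(a)>0$.
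3. Under $r\ne r_0$, she receives $-\gamma c(a,r)$, where $c(a,r)\ge c(a_{\rm b},r)>0$.

We call $\gamma\ge1$ the *severity* and set $c(a,r_0)=0$.

In the $n$-step game, the malicious sender and the receiver maximize the expected sums of their utilities. This game is finite, so it has a Nash equilibrium. The *damage* of an equilibrium is
$$
D_n=\mathbb E_{\rm m}\sum_{k=1}^n g(A_k)\mathbf 1\{R_k=r_0\}.
$$

Every measurement history has positive probability, and reactions do not influence the sender. Hence the receiver optimizes step by step in equilibrium. Almost surely,
$$
R_k=r_0\ \Rightarrow\ L_k\le\Lambda,\qquad R_k\ne r_0\ \Rightarrow\ L_k\ge\Lambda. \tag{1}
$$

### D. Scores and Their Estimates

Inner products and norms are those of $L^2$ under the benign one-step law $\lambda(\cdot,\cdot|a_{\rm b})$. Let $\mathcal H$ be the space of functions $s:\mathcal Y\to\mathbb R$ with $p_{\rm b}[s]=0$. For $s\in\mathcal H$, define
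$$
\hat s(W)=\mathbb E_{\rm b}[s(Y)\mid W],\qquad (Ts)(Y)=\mathbb E_{\rm b}[\hat s(W)\mid Y].
$$
Thus $\hat s$ is the sender's estimate of $s$, and $Ts$ is the receiver's estimate of that estimate. The operator $T$ is self-adjoint on $\mathcal H$, and $\langle s,Ts\rangle=\|\hat s\|^2$.

**Definition 1 (Hidden Score).** A *score* is a function $s\in\mathcal H$ with $p_a[s]\ge g(a)$ for every attack $a$. It is *hidden* if $\hat s=0$.

By scaling, the existence of a hidden score does not depend on the values of $g$. For $\varepsilon\ge0$, put
$$
\kappa(\varepsilon)=\min_{s\text{ a score}}\sqrt{\|\hat s\|^2+\varepsilon\|s\|^2}. \tag{2}
$$
When hidden scores exist, let $\kappa_\perp$ be their least norm.

For a nonnegative vector $\mu$ indexed by $\mathcal A_+$, write
$$
|\mu|=\sum_a\mu_a,\qquad g(\mu)=\sum_a\mu_ag(a),\qquad \ell_\mu=\sum_a\mu_a\Big(\frac{p_a}{p_{\rm b}}-1\Big).
$$

**Proposition 1 (Duality).** Let Assumption 1 hold.

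1. The minimum in (2) is attained. For a minimizer $s$, there is $\mu\ge0$ with $\ell_\mu=Ts+\varepsilon s$ and $g(\mu)=\kappa(\varepsilon)^2$. In particular, $\kappa(0)=0$ if and only if a hidden score exists.
2. If $s$ is the hidden score of least norm, there are $\mu\ge0$ and $u\in\mathcal H$ with $\ell_\mu=Tu+s$ and $g(\mu)=\kappa_\perp^2$.

*Proof.* Strictly separating $p_{\rm b}$ from the attack laws and rescaling gives a score. The scores form the polyhedron in $\mathcal H$ defined by $\langle p_a/p_{\rm b}-1,s\rangle\ge g(a)$. Its image under $s\mapsto(\hat s,\sqrt\varepsilon s)$ is a polyhedron and hence closed, so the minimum is attained.

The Karush–Kuhn–Tucker conditions for $\frac12\langle s,(T+\varepsilon)s\rangle$ give $\ell_\mu=(T+\varepsilon)s$. Complementary slackness gives $g(\mu)=\langle\ell_\mu,s\rangle=\kappa(\varepsilon)^2$. For part 2, minimize $\frac12\|s\|^2$ over the scores in $\ker T$ and use $(\ker T)^\perp=T\mathcal H$. ∎

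## III. Analysis: Asymptotic Security and Equilibrium Damage

### A. Criterion for Asymptotic Security

In [1], the sender is assumed to keep $\limsup_k\pi_k<1$. Once she can randomize, this no longer forces attacks to end, even without a tap. Indeed, independent attacks with probabilities $1/(k+1)$ occur infinitely often, yet leave the two measurement laws equivalent by Kakutani's theorem. We therefore use the threshold at which the receiver reacts.

**Definition 2 (Asymptotic Security).** An infinite-horizon strategy of the malicious sender is *cautious* if the belief computed from it satisfies $\pi_k\le\bar\pi$ for all $k$, almost surely. The system is *asymptotically secure* if, under every cautious strategy, $A_k=a_{\rm b}$ for all large $k$, $P_{\rm m}$-almost surely.

**Theorem 1 (Security Criterion).** Under Assumptions 1–3, the system is asymptotically secure if and only if a hidden score exists. More precisely:

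1. If $s$ is a hidden score, every cautious strategy satisfies
$$
\mathbb E_{\rm m}N_\infty\le4\,\underline g^{-2}\|s\|_\infty^2\log\Lambda .
$$
2. If there is no hidden score, there is a cautious strategy under which $N_n(\log n)/\sqrt n$ converges almost surely to a positive random limit.

The criterion is a linear feasibility problem. No hidden score exists if the matrix $\lambda(y,w|a_{\rm b})$ has rank $|\mathcal Y|$, and this can hold with $W$ arbitrarily close to independent of $Y$. A hidden score does exist if the vectors $\lambda(\cdot,w|a_{\rm b})$, $w\in\mathcal W$, and $p_a$, $a\in\mathcal A_+$, are together linearly independent. Hence a generic channel is insecure when $|\mathcal W|\ge|\mathcal Y|$, and secure when $|\mathcal Y|\ge|\mathcal W|+|\mathcal A_+|$.

In part 2, the sender keeps the belief below the threshold on *every* measurement history, although she may know almost nothing about that history. The following construction explains how.

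Suppose that $\ell_\mu=Tu+e$ with $u,e\in\mathcal H$. At step $k$, the sender chooses an intensity $h_k\ge0$ as a function of her past information, subject to
$$
h_k|\mu|\le\tfrac12,\qquad h_k\|u\|_\infty\le\tfrac14,\qquad h_k\|e\|_\infty\le\tfrac12. \tag{3}
$$
She plays each attack $a$ with probability $h_k\mu_a$, and $a_{\rm b}$ otherwise. Let $P'$ be the resulting law, and define
$$
\xi_k=\frac{\hat u(W_k)\mathbf 1\{A_k=a_{\rm b}\}}{1-h_k|\mu|},\qquad
Z_k=\prod_{i\le k}(1-h_i\xi_i),\qquad
V_k=\prod_{i\le k}\big(1+h_ie(Y_i)\big).
$$
Both products are positive, and the sender can compute $Z_k$.

**Lemma 1 (Unbiased Estimate of the Belief).** For every event $\mathcal E$ determined by $Y_{1:n}$, we have $\mathbb E'[(Z_n/V_n)\mathbf 1_{\mathcal E}]=P_{\rm b}(\mathcal E)$. Consequently,
$$
P'(\mathcal E)\le\Lambda P_{\rm b}(\mathcal E)+P'(V_n>\Lambda Z_n).
$$

If $e=0$ and the belief is computed from this strategy, the lemma says that $\mathbb E'[Z_n\mid Y_{1:n}]=1/L_n$. The estimated belief in [1] is an average given the *sender's* information. In contrast, $Z_n$ is unbiased given the *receiver's* information. It may be very inaccurate, but keeping it above $1/\Lambda$ forces $L_n\le\Lambda$ with certainty.

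### B. Damage in Equilibrium

We now let the sender risk reactions whenever this pays. The severity $\gamma=\gamma_n\ge1$ may be constant or may depend on the horizon, subject to
$$
\tau=\tau_n:=\log(\gamma_n^2n)=o(\sqrt n). \tag{4}
$$

**Theorem 2 (Equilibrium Damage).** Let Assumptions 1–3 and (4) hold. There are constants $C$ and $n_0$ such that, for every $n\ge n_0$, every tap, and every Nash equilibrium,
$$
C^{-1}\sqrt n\,\kappa(1/\tau_n)\le D_n\le C\sqrt n\,\kappa(1/\tau_n).
$$
The constant $C$ depends only on $(p_a)$, $g$, $c$, and $\Lambda$. The constant $n_0$ depends on these and on the sequence $(\gamma_n)$.

In particular, the tap may vary with $n$. If there is a single attack $a$ and $\ell=p_a/p_{\rm b}-1$, the theorem reads
$$
D_n\asymp\sqrt{\frac{n}{\langle\ell,(T+\tau_n^{-1})^{-1}\ell\rangle}} .
$$
Thus a direction of the measurement is effectively undisclosed when its eigenvalue under $T$ is below $1/\tau_n$.

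**Theorem 3 (Leading Constants).** Let Assumptions 1–3 and (4) hold. Fix the tap, and take any sequence of Nash equilibria.

1. If a hidden score exists, then
$$
D_n=(1+o(1))\,\kappa_\perp\log\Lambda\,\sqrt{\frac n{\log(\gamma_n^2n)}} .
$$
2. Otherwise, let $\alpha=\kappa(0)>0$ and define $z$ by $\Pr(G>z)=1/\Lambda$. Then
$$
\alpha\Lambda\varphi(z)\le\liminf_n\frac{D_n}{\sqrt n}\le\limsup_n\frac{D_n}{\sqrt n}\le\alpha\sqrt{2\log\Lambda}.
$$
3. For the perfect tap $W_k=Y_k$, we have $D_n/\sqrt n\to\alpha\Lambda\varphi(z)$.

The ratio of the two bounds in part 2 tends to one as $\Lambda\to\infty$. None of the constants in Theorem 3 involves $c$.

Theorem 3 shows that harsher reactions can reduce the order of the damage exactly when a hidden score exists. At fixed severity, the two cases differ by a factor of order $\sqrt{\log n}$. At severity $\exp(n^{0.4})$, their orders are $n^{0.3}$ and $n^{0.5}$.

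## IV. Numerical Example

Consider the binary example of [1], with the residual as the measurement. The residual equals one with probability $0.45$ in normal operation and $0.55$ under attack. Subtracting two from the sender's utility gives $g(1)=1$, $c(0,1)=1$, $c(1,1)=2$, and $\gamma=1$. With $\pi_0=0.15$ and $\bar\pi=0.85$, we have $\Lambda\approx32.1$ and $\chi:=\|\ell\|\approx0.201$.

Under logged sampling, the measurement also records whether the residual was exposed. The hidden score of least norm equals $\ell/((1-\rho)\chi^2)$ on unexposed steps and zero on exposed steps. Hence $\kappa_\perp=1/(\chi\sqrt{1-\rho})$. Under secret sampling, $T=\rho I$, so $\kappa(\varepsilon)=\sqrt{\rho+\varepsilon}/\chi$.

Theorems 1 and 3 give the following values, rounded to one decimal.

| Tap | Asymptotically secure | Leading term of $D_n$ |
|---|---|---|
| None | yes | $17.3\sqrt{n/\log n}$ |
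| Logged sampling | yes | $17.3\sqrt{n/((1-\rho)\log n)}$ |
| Secret sampling | no | between $11.2\sqrt{\rho n}$ and $13.1\sqrt{\rho n}$ |
| Perfect | no | $11.2\sqrt n$ |

For secret sampling, Theorem 2 gives $D_n\asymp\sqrt{n(\rho+1/\log n)}$ uniformly in $\rho$. The leak therefore begins to change the order of the damage at $\rho\asymp1/\log n$.

## V. Conclusion

For finite memoryless systems with covert reactions, the defender's belief is effectively undisclosed precisely when she has a hidden score. This condition decides whether a cautious attacker must stop, and whether severe reactions reduce the order of the equilibrium damage. For design, it suggests that knowing which measurements have leaked can be worth more than making leaks rare.

Three problems remain open here. The first is the exact constant for a noisy tap without a hidden score. The second is the case in which the attacker also observes the reactions, which then act as a strategic tap. The third is the extension to systems in which attacks have lasting effects.

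## Appendix

Throughout, $C$ denotes a positive constant that may change from line to line. It does not depend on $n$, $\gamma$, the equilibrium, or the tap.

We use the maximal Azuma–Hoeffding inequality and Freedman's inequality [14]. The latter states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, exceeds $x>0$ with probability at most $\exp(-x^2/(2\sigma^2+2bx))$.

Under any sender strategy $(\sigma_k)$, the probability of $(a_{1:t},w_{1:t},y_{1:t})$ is
$$
\prod_{k\le t}\sigma_k(a_k|a_{1:k-1},w_{1:k-1})\,\lambda(y_k,w_k|a_k).
$$
Given $\mathcal G_t=\sigma(A_{1:t},W_{1:t})$, the measurements $Y_1,\dots,Y_t$ are therefore independent, and the law of $Y_k$ depends only on $(A_k,W_k)$. For a function $v$ on $\mathcal Y$, put $v_k=\mathbb E_{\rm m}[v(Y_k)\mid A_k,W_k]$. Then
$$
\mathbb E_{\rm m}\Big[\prod_{k\le t}(1+v(Y_k))\Bigm|\mathcal G_t\Big]=\prod_{k\le t}(1+v_k). \tag{5}
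$$

### Proof of Lemma 1

Let $\mathcal F_k=\sigma(A_{1:k},W_{1:k},Y_{1:k})$. For each $y$,
$$
\begin{aligned}
\mathbb E'[(1-h_k\xi_k)\mathbf 1\{Y_k=y\}\mid\mathcal F_{k-1}]
&=p_{\rm b}(y)\big(1+h_k\ell_\mu(y)-h_k(Tu)(y)\big)\\
&=p_{\rm b}(y)\big(1+h_ke(y)\big).
\end{aligned}
$$
Divide by the $\mathcal F_{k-1}$-measurable factor $1+h_ke(y)$ and iterate from $k=n$ down to $k=1$. This gives
$$
\mathbb E'[(Z_n/V_n)\mathbf 1\{Y_{1:n}=y_{1:n}\}]=P_{\rm b}(y_{1:n}),
$$
which proves the identity. The inequality follows because $\Lambda Z_n/V_n\ge1$ on $\{V_n\le\Lambda Z_n\}$. ∎

We also record that
$$
\mathbb E'[\xi_k\mid\mathcal F_{k-1}]=0,\qquad
\mathbb E'[\xi_k^2\mid\mathcal F_{k-1}]=\frac{\|\hat u\|^2}{1-h_k|\mu|},\qquad
|\xi_k|\le2\|u\|_\infty. \tag{6}
$$

### Proof of Theorem 1

*Part 1.* Put $h=\underline g/(2\|s\|_\infty^2)$ and $v=hs$. Since $\|s\|_\infty\ge\underline g$, we have $\|v\|_\infty\le1/2$. The product $\prod_{k\le n}(1+v(Y_k))$ is positive and has mean one under $P_{\rm b}$. Under a cautious strategy its mean is thus at most $\Lambda$.

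Because $s$ is hidden, $v_k=0$ when $A_k=a_{\rm b}$. For an attack, $\mathbb E_{\rm m}[v_k\mid A_k]\ge h\underline g$. By (5), Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\log\Lambda\ge\sum_{k\le n}\mathbb E_{\rm m}[v_k-v_k^2]\ge\big(h\underline g-h^2\|s\|_\infty^2\big)\mathbb E_{\rm m}N_n .
$$
Letting $n\to\infty$ proves the bound.

*Part 2.* Proposition 1 with $\varepsilon=0$ gives $\ell_\mu=Tu$ for some $u$ and some $\mu\ne0$. Use the construction of Lemma 1 with $e=0$ and
$$
h_k=b_k\Big(1-\frac1{\Lambda Z_{k-1}}\Big),\qquad b_k=\frac b{\sqrt k\log(k+1)}.
$$
Here $b>0$ is so small that (3) holds with $b_1$ in place of $h_k$. Induction gives $0<h_k\le b_k$ and
$$
Z_k-\Lambda^{-1}=(1-\Lambda^{-1})\prod_{i\le k}(1-b_i\xi_i)>0.
$$
Since $V_k=1$, Lemma 1 shows that the strategy is cautious.

As $\sum b_k^2<\infty$, (6) implies that $\sum b_k\xi_k$ and $\sum b_k^2\xi_k^2$ converge almost surely. The product therefore has a finite positive limit, and so does $h_k/b_k$. Lévy's conditional Borel–Cantelli lemma gives $N_n\sim|\mu|\sum_{k\le n}h_k$. Finally, $\sum_{k\le n}b_k\sim2b\sqrt n/\log n$. ∎

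### Three Lemmas on Equilibria

Fix an equilibrium of the $n$-step game. For $\theta\in\{{\rm b},{\rm m}\}$, put
$$
K_\theta=\gamma\,\mathbb E_\theta\sum_{k\le n}c(a_{\rm b},R_k).
$$
By Assumption 3, the malicious sender's equilibrium utility is at most $D_n-K_{\rm m}$.

**Lemma 2 (Preliminary Bounds).** For $0\le t<n$ and $j>0$,
$$
P_{\rm m}(\exists k\in(t,n]:\ N_k-N_t\ge j,\ R_k=r_0)\le C\exp\Big(-\frac{j^2}{C(n-t)}\Big). \tag{7}
$$
In particular, the realized damage after step $t$ has second moment at most $C(n-t)$. Moreover,
$$
\Lambda K_{\rm b}\le K_{\rm m}\le C\sqrt n,\qquad
\sum_{k\le n}P_{\rm m}(R_k\ne r_0)\le\frac{C\sqrt n}\gamma,\qquad
\mathbb E_{\rm m}N_n\le C\sqrt n. \tag{8}
$$

*Proof.* Fix a score $s_0$ independently of the tap, and put
$$
S_k=\sum_{t<i\le k}s_0(Y_i),\qquad M_k=S_k-\sum_{t<i\le k}p_{A_i}[s_0].
$$
Then $M_k$ is a $P_{\rm m}$-martingale with bounded increments, and $S_k\ge M_k+\underline g(N_k-N_t)$.

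By (1), on the event in (7) either some $M_k$ is at most $-j\underline g/2$, or some $k$ satisfies both $S_k\ge j\underline g/2$ and $L_k\le\Lambda$. Decomposing by the first such $k$ bounds the probability of the second alternative by $\Lambda P_{\rm b}(\max_kS_k\ge j\underline g/2)$. Since $S_k$ is a $P_{\rm b}$-martingale, Azuma–Hoeffding applies to both alternatives and gives (7). The event in (7) occurs whenever at least $j$ attacks after step $t$ meet $r_0$, which yields the moment bound.

By (1),
$$
\mathbb E_{\rm m}c(a_{\rm b},R_k)=\mathbb E_{\rm b}[L_kc(a_{\rm b},R_k)]\ge\Lambda\,\mathbb E_{\rm b}c(a_{\rm b},R_k),
$$
so $K_{\rm m}\ge\Lambda K_{\rm b}$. Always playing $a_{\rm b}$ earns $-K_{\rm b}$, so $-K_{\rm b}\le D_n-K_{\rm m}$. Hence $(1-\Lambda^{-1})K_{\rm m}\le D_n\le C\sqrt n$. The second bound in (8) follows because $c(a_{\rm b},r)>0$ for $r\ne r_0$. The third follows by counting separately the attacks that meet $r_0$ and those that do not. ∎

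**Lemma 3 (Lower Bound by Deviation).** Consider a sender strategy with law $P'$ that attacks at every history with probability at most $\eta\le1/2$. Suppose that $P'(\mathcal E)\le\Lambda P_{\rm b}(\mathcal E)+\delta$ for all events determined by $Y_{1:n}$. Then every equilibrium satisfies
$$
D_n\ge\mathbb E'\sum_{k\le n}g(A_k)-C(\eta\sqrt n+\gamma n\delta).
$$

*Proof.* Play this strategy against the equilibrium receiver, and put $K'=\gamma\,\mathbb E'\sum_kc(a_{\rm b},R_k)$. The law of $R_k$ given $Y_{1:k}$ does not depend on the sender's strategy. The hypothesis and (8) therefore give
$$
K'\le\Lambda K_{\rm b}+C\gamma n\delta\le K_{\rm m}+C\gamma n\delta .
$$

At every history, each measurement $y$ has probability at least $p_{\rm b}(y)/2$. Hence $P'(A_k\ne a_{\rm b}\mid Y_{1:k})\le C\eta$. As $A_k$ and $R_k$ are independent given $Y_{1:k}$,
$$
\gamma\sum_kP'(A_k\ne a_{\rm b},\,R_k\ne r_0)\le C\eta K'.
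$$
The deviation thus earns at least $\mathbb E'\sum_kg(A_k)-(1+C\eta)K'$. This cannot exceed $D_n-K_{\rm m}$. Substituting the bound on $K'$ and using $K_{\rm m}\le C\sqrt n$ proves the claim. ∎

**Lemma 4 (Upper Bound by a Score).** Assume (4) and fix $\beta\in(0,1)$. If $s$ is a score, $h>0$, and $nh^2\|s\|^2\le\beta\tau$, then
$$
D_n\le\frac{\log\Lambda+o(1)}h+\Big(\frac12+o(1)\Big)nh\|\hat s\|^2+o\big(\sqrt{n/\tau}\big).
$$
The error terms are uniform over taps, equilibria, $s$, and $h$.

*Proof.* Fix $\beta<\beta_1<\beta_2<1$. Constants in this proof may depend on these numbers. Put $v=hs$. Since $p_{\rm b}$ has full support, $\|v\|_\infty^2\le C\tau/n\to0$.

*Step 1: choice of a time.* By (8) and $\gamma\sqrt n=\exp(\tau/2)$, one of the last $\lceil n/\tau^2\rceil$ steps, say $t$, satisfies
$$
P_{\rm m}(R_t\ne r_0)\le C\tau^2\exp(-\tau/2). \tag{9}
$$
By Lemma 2, the expected damage after $t$ is at most $C\sqrt n/\tau=o(\sqrt{n/\tau})$.

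*Step 2: a typical event.* Put $q_k=\mathbb E_{\rm m}[v(Y_k)^2\mid A_k,W_k]$ and
$$
\mathcal B=\Big\{\sum_{k\le t}(v_k+q_k/2)\le\beta_1\tau/2\Big\}\in\mathcal G_t .
$$
The sum is a martingale with increments at most $C\sqrt{\tau/n}$ in absolute value, plus
$$
\sum_{k\le t}p_{A_k}[v+v^2/2]\le\beta\tau/2+2\|v\|_\infty N_t .
$$
Thus $\mathcal B$ can fail only if the martingale exceeds $(\beta_1-\beta)\tau/4$ or $N_t\ge\sqrt{n\tau}/C$. Azuma–Hoeffding, (7), and (9) give
$$
P_{\rm m}(\mathcal B^c)\le C\exp(-\tau/C). \tag{10}
$$
By Lemma 2 and Cauchy–Schwarz, the damage on $\mathcal B^c$ contributes $o(\sqrt{n/\tau})$ to $D_n$.

*Step 3: change of measure.* Let
$$
F=\prod_{k\le t}(1+v(Y_k)),\qquad\hat F=\prod_{k\le t}(1+v_k).
$$
Since $\mathbb E_{\rm b}F=1$, (1) and (9) give
$$
\mathbb E_{\rm m}[F\mathbf 1\{\log F\le\beta_2\tau/2\}]
\le\Lambda+\exp(\beta_2\tau/2)P_{\rm m}(R_t\ne r_0)=\Lambda+o(1). \tag{11}
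$$

Given $\mathcal G_t$, let $Q$ be the conditional law of $Y_{1:t}$ reweighted by $F/\hat F$. By (5) it is a probability law, and it is again a product law. Expanding $(1+v)\log(1+v)$ gives
$$
\mathbb E_Q\log(1+v(Y_k))=\frac{v_k+q_k/2+O(\|v\|_\infty^3)}{1+v_k}\le v_k+q_k/2+C\|v\|_\infty^3 .
$$
We have $n\|v\|_\infty^3=o(\tau)$. On $\mathcal B$, the $Q$-mean of $\log F$ is therefore at most $(\beta_1/2+o(1))\tau$, and its $Q$-variance is at most $C\tau$. Chebyshev's inequality gives $Q(\log F\le\beta_2\tau/2)\ge1-C/\tau$ on $\mathcal B$.

The left side of (11) equals $\mathbb E_{\rm m}[\hat F\,Q(\log F\le\beta_2\tau/2)]$. Hence $\mathbb E_{\rm m}[\hat F\mathbf 1_{\mathcal B}]\le\Lambda+o(1)$. Jensen's inequality conditional on $\mathcal B$, together with (10), yields
$$
\mathbb E_{\rm m}[\mathbf 1_{\mathcal B}\log\hat F]\le\log\Lambda+o(1). \tag{12}
$$

*Step 4: expansion.* Let $M=\sum_{k\le t}(v_k-p_{A_k}[v])$. Since $s$ is a score, for large $n$,
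$$
\log\hat F\ge h\sum_{k\le t}g(A_k)+M-\Big(\frac12+\|v\|_\infty\Big)\sum_{k\le t}v_k^2 .
$$
The variable $M$ is a sum of martingale differences, so it has mean zero and second moment at most $C\tau$. By (10), $\mathbb E_{\rm m}[M\mathbf 1_{\mathcal B}]=-\mathbb E_{\rm m}[M\mathbf 1_{\mathcal B^c}]=o(1)$.

On benign steps, $v_k=h\hat s(W_k)$. Thus (8) and (4) give
$$
\mathbb E_{\rm m}\sum_{k\le t}v_k^2\le nh^2\|\hat s\|^2+\|v\|_\infty^2\,\mathbb E_{\rm m}N_n=nh^2\|\hat s\|^2+o(1).
$$
Insert these estimates into (12), divide by $h$, and add the contributions from Steps 1 and 2. ∎

### A Stopped Attack

The next two proofs use the construction of Lemma 1 with parameters $h>0$ and $\zeta\in(0,1)$. The sender uses intensity $h$ until the first time $Z_k\le\Lambda^{-\zeta/2}$, and intensity zero afterwards.

In both applications, $h|\mu|$, $h\|u\|_\infty$, and $h\|e\|_\infty$ tend to zero. Hence, for large $n$, (3) holds and $Z_n\ge\Lambda^{-\zeta}$. By Lemma 1, the hypothesis of Lemma 3 holds with $\eta=h|\mu|$ and
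$$
\delta=P'\Big(\sum_{k\le n}h_ke(Y_k)>(1-\zeta)\log\Lambda\Big). \tag{13}
$$
The $k$th summand has conditional mean $h_k^2\langle\ell_\mu,e\rangle$.

By (6), $\mathbb E'Z_n=1$ and $\mathbb E'Z_n^2\le\exp(2nh^2\|\hat u\|^2)$. Chebyshev's inequality bounds the probability of stopping and gives
$$
\mathbb E'\sum_{k\le n}g(A_k)\ge nh\,g(\mu)\left(1-\frac{\exp(2nh^2\|\hat u\|^2)-1}{(1-\Lambda^{-\zeta/2})^2}\right). \tag{14}
$$

### Proof of Theorem 2

Write $\kappa=\kappa(1/\tau)$, and take $s$ and $\mu$ from Proposition 1 with $\varepsilon=1/\tau$. Then $\|\hat s\|\le\kappa$ and $\|s\|\le\kappa\sqrt\tau$. The set of scores does not depend on the tap and is bounded away from zero. Hence
$$
1/(C\sqrt\tau)\le\kappa\le C.
$$

For the upper bound, apply Lemma 4 with $h=1/(2\kappa\sqrt n)$ and $\beta=1/4$. It gives
$$
D_n\le\big(2\log\Lambda+\tfrac14+o(1)\big)\kappa\sqrt n.
$$

For the lower bound, use the stopped attack with
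$$
u=s,\qquad e=s/\tau,\qquad\zeta=1/2,\qquad h=b/(\kappa\sqrt n),
$$
where $b\in(0,1)$ is a constant to be chosen. Since $|\mu|\le\kappa^2/\underline g$,
$$
h|\mu|\le C/\sqrt n,\qquad h\|u\|_\infty\le C\sqrt{\tau/n},\qquad h\|e\|_\infty\le Cb/\sqrt{n\tau}.
$$
The conditional means in (13) sum to at most $nh^2\kappa^2/\tau=b^2/\tau\to0$. For large $n$, Azuma–Hoeffding gives $\delta\le\exp(-\tau/(Cb^2))$.

Note that $nh^2\|\hat u\|^2\le b^2$. We can thus choose $b$, independently of the tap, so that $\delta\le\exp(-\tau)$ and the bracket in (14) is at least $1/2$. Then $\gamma n\delta\le1$, and Lemma 3 gives
$$
D_n\ge b\kappa\sqrt n/2-C.
$$
This proves the claim because $\kappa\sqrt n\ge\sqrt{n/\tau}/C\to\infty$. ∎

### Proof of Theorem 3

The tap is now fixed, and error terms may depend on it.

*Part 1.* Take $s$, $\mu$, and $u$ from part 2 of Proposition 1. Lemma 4 with $h=\sqrt{\beta\tau/n}/\kappa_\perp$ gives the upper bound on letting $\beta\uparrow1$.

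For the lower bound, use the stopped attack with $e=s$, $\zeta\in(0,1/2)$, and
$$
h=\frac{(1-2\zeta)\log\Lambda}{\kappa_\perp\sqrt{n\tau}} .
$$
Since $nh^2\to0$, the right side of (14) is $(1-2\zeta-o(1))\kappa_\perp\log\Lambda\sqrt{n/\tau}$.

In (13), the conditional means sum to $o(1)$, and the increments are $O(1/\sqrt{n\tau})=o(1/\tau)$. The conditional variances sum to at most
$$
nh^2\big(\kappa_\perp^2+O(h)\big)=(1+o(1))(1-2\zeta)^2(\log\Lambda)^2/\tau .
$$
For large $n$, Freedman's inequality gives
$$
\delta\le\exp\Big(-(1-o(1))\frac{(1-\zeta)^2}{(1-2\zeta)^2}\,\frac\tau2\Big)\le\exp\big(-(1+\zeta)\tau/2\big).
$$
Hence $\gamma n\delta\le\sqrt n\exp(-\zeta\tau/2)=o(\sqrt{n/\tau})$. Also $\eta\sqrt n=o(1)$. Apply Lemma 3 and let $\zeta\downarrow0$.

*Part 2.* Take $s$ and $\mu$ from Proposition 1 with $\varepsilon=0$. Then $\|\hat s\|=\alpha$, $\ell_\mu=Ts$, and $g(\mu)=\alpha^2$. Lemma 4 with $h=\sqrt{2\log\Lambda}/(\alpha\sqrt n)$ gives the upper bound.

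For the lower bound, let $f$ be smooth, nondecreasing, and constant near each of $\pm\infty$. Suppose that $\inf f>0$, $\sup f<\Lambda$, and $\mathbb Ef(G)=1$. For $0\le t\le1$, put
$$
\psi(t,x)=\mathbb Ef(x+\sqrt{1-t}\,G),\qquad\vartheta=\partial_x\log\psi .
$$
The function $\vartheta$ is nonnegative, bounded, and Lipschitz. Use the construction of Lemma 1 with $u=s$, $e=0$, $X_0=0$, and
$$
\vartheta_k=\vartheta\Big(\frac{k-1}n,X_{k-1}\Big),\qquad
h_k=\frac{\vartheta_k}{\alpha\sqrt n},\qquad
X_k=X_{k-1}+\frac{\vartheta_k}n+\frac{\xi_k}{\alpha\sqrt n}.
$$

The Markov chain $(X_k,-\log Z_k)$ has increments $O(n^{-1/2})$. By (6), their conditional mean and covariance are, up to a uniform $o(1/n)$,
$$
\frac1n\begin{pmatrix}\vartheta_k\\ \vartheta_k^2/2\end{pmatrix},\qquad
\frac1n\begin{pmatrix}1&\vartheta_k\\ \vartheta_k&\vartheta_k^2\end{pmatrix}.
$$
We use the diffusion approximation theorem [15, Sec. 11.2], with time as an extra coordinate. It states that chains with vanishing jumps converge weakly on path space if their rescaled means and covariances converge locally uniformly to the continuous coefficients of a well-posed diffusion. Here the limit $(\bar X,J)$ starts at $(0,0)$ and solves
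$$
d\bar X=\vartheta\,dt+dB,\qquad dJ=\tfrac12\vartheta^2dt+\vartheta\,dB,
$$
where $B$ is a Brownian motion and $\vartheta=\vartheta(t,\bar X_t)$.

Since $\partial_t\psi+\frac12\partial_x^2\psi=0$, Itô's formula gives $J_t=\log\psi(t,\bar X_t)\le\log\sup f$. By Girsanov's theorem, $\bar X_1$ has density $f\varphi$. Therefore
$$
\mathbb E\int_0^1\vartheta\,dt=\mathbb E\bar X_1=\mathbb E[Gf(G)].
$$

Fix $\Lambda'\in(\sup f,\Lambda)$, and modify the strategy to stop once $1/Z_k\ge\Lambda'$. By the weak convergence, stopping has probability $o(1)$. For large $n$, the modified strategy has $Z_n\ge1/\Lambda$ surely. Lemmas 1 and 3, with $\delta=0$ and $\eta=O(n^{-1/2})$, now give
$$
D_n\ge\alpha^2\,\mathbb E'\sum_kh_k-O(1)=\alpha\sqrt n\,\big(\mathbb E[Gf(G)]+o(1)\big).
$$
Admissible functions $f$ approximate $\Lambda\mathbf 1\{x>z\}$ in $L^2(\varphi)$. To see this, smooth the step, shift it to restore mean one, and mix it with the constant one. Along such functions, $\mathbb E[Gf(G)]\to\Lambda\varphi(z)$.

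*Part 3.* Now $T=I$, so the score $s$ of part 2 has $\|s\|=\alpha$. Choose $t$ as in (9), so that $t/n\to1$. Put $\mathcal E=\{R_t=r_0\}$ and $S=\sum_{k\le t}s(Y_k)$.

We have $\sum_{k\le t}g(A_k)\le S-M$, where $M=\sum_{k\le t}(s(Y_k)-p_{A_k}[s])$ has mean zero and second moment $O(n)$. Since $P_{\rm m}(\mathcal E)\to1$, Lemma 2 and Cauchy–Schwarz give $D_n\le\mathbb E_{\rm m}[S\mathbf 1_{\mathcal E}]+o(\sqrt n)$. By (1),
$$
\mathbb E_{\rm m}[S\mathbf 1_{\mathcal E}]\le z\alpha\sqrt n\,P_{\rm m}(\mathcal E)+\Lambda\,\mathbb E_{\rm b}(S-z\alpha\sqrt n)_+ .
$$
Divide by $\alpha\sqrt n$. By the central limit theorem and boundedness of second moments, the right side tends to $z+\Lambda\,\mathbb E(G-z)_+=\Lambda\varphi(z)$. This matches the lower bound of part 2. ∎
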